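\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mO}{\mathcal{O}}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Rate of Convergence of the Cram\'er-Lundberg Ruin Probability to its Diffusion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Cram\'er-Lundberg model in which claims arrive $n$ times as often and are $\sqrt n$ times smaller, with the drift of the surplus held fixed. Cohen and Young proved that its probability of ruin converges to the diffusion approximation $e^{-\gamma x}$ at the rate $\mO(n^{-1/2})$, uniformly in the initial surplus $x$.

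We prove their theorem by integrating the classical renewal equation once and comparing the result with the equation itself. The proof uses no comparison principle, adjustment coefficient, Taylor expansion, or estimate from renewal theory. For every $n>0$, it bounds the error by $\gamma\kappa/\sqrt n$, in which $\kappa$ is the supremum of the mean excess function of the claims.
\end{abstract}

\section{Introduction}

The diffusion approximation is one of the standard ways to estimate the probability of ruin. Iglehart \cite{I1969} justified it through weak convergence of scaled risk processes. Cohen and Young \cite[Theorem 4.1]{CY2020} estimated its error: under a condition on the excess of a claim over a threshold, the probability of ruin $\psi_n$ in the scaled model is uniformly within $\mO(n^{-1/2})$ of its limit $\psi_D(x)=e^{-\gamma x}$. This paper gives a simpler proof of that theorem. Two earlier lines of research lead to the theorem, and we describe both so that the reader can compare the proofs.

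The first line traps $\psi_n$ between two exponential functions. Cohen and Young prove a comparison lemma for an integro-differential equation, construct a subsolution and a supersolution, and verify both by Taylor expansion. One can shorten this route with the two-sided Lundberg inequality; see Taylor \cite{T1976} and Asmussen and Albrecher \cite[Chapter IV]{AA2010}. Besides the proof of that inequality, one then needs the existence of the adjustment coefficient, an estimate of its distance from $\gamma$, an estimate of the constant in the lower bound, and a uniform bound on the difference of two exponentials.

The second line uses the Pollaczek-Khinchine formula to write $\psi_n$ as the tail of a geometric sum. By renewal-theoretic methods, Brown \cite{B1990} bounded the uniform distance between such a sum and an exponential random variable; see also Kalashnikov \cite{K1997} and Brown \cite{B2015}. Brown's bound already implies the rate $\mO(n^{-1/2})$ whenever the claims have a finite third moment. Pek\"oz and R\"ollin \cite{PR2011} treated geometric sums by Stein's method, and Gaunt and Walton \cite{GW2020} used that method for the equivalent $M/G/1$ problem in the Wasserstein metric. This line is the closest to our work. We take from it the idea of comparing a distribution with its equilibrium distribution, whose tail is $H_n(x)=1-\gamma\int_0^x\psi_n(u)\,du$ in our setting.

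The difficulty in the second line is to bound $H_n-\psi_n$ uniformly in $x$, and this is the step that we simplify. The renewal equation expresses $\gamma\psi_n$ as the integral of a non-negative function against the survival function of the claims. After one integration, it expresses $H_n-\psi_n$ as the integral of the \emph{same} function against the stop-loss transform of the claims (Lemma \ref{lem:int}). The ratio of these two weights is the mean excess function, which is at most $\kappa/\sqrt n$ in the scaled model, and the bound follows at once. Mean excess functions and equilibrium distributions are familiar tools for compound distributions; see Willmot \cite{W1997} and Willmot and Cai \cite{WC2004}. Our contribution is the short derivation, and we claim neither these tools nor the rate as new.

Section \ref{sec:model} recalls the model and its renewal equation, which is the only result that we quote, and derives the two integral formulas. Section \ref{sec:scale} describes the scaling. Section \ref{sec:asymp} proves Cohen and Young's theorem (Theorem \ref{thm:main}) and then shows that a few more lines cover all claims with a finite third moment. Section \ref{sec:sum} gives a summary.

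\section{Classical risk model and integral lemma}\label{sec:model}

\subsection{Cram\'er-Lundberg model}

Let the surplus at time $t\ge 0$ be
\[
X_t=x+ct-\sum_{i=1}^{N_t}Y_i .
\]
Here $\{N_t\}$ is a Poisson process with rate $\lambda>0$, and the claims $Y_i$ are independent copies of a positive random variable $Y$, independent of $\{N_t\}$. Throughout, we suppose that $\E(Y^2)<\infty$ and that $c=(1+\theta)\lambda\E Y$ for some $\theta>0$. For $y\ge0$, denote the survival function and the stop-loss transform of $Y$ by
\[
S(y)=\pr(Y>y),\qquad \pi(y)=\int_y^\infty S(t)\,dt=\E(Y-y)^+ ,
\]
and set
\begin{equation}\label{eq:gamma}
b=\int_0^\infty \pi(y)\,dy=\frac{\E(Y^2)}{2},\qquad \gamma=\frac{\theta\,\E Y}{b}=\frac{2\theta\,\E Y}{\E(Y^2)} .
\end{equation}

Let $\psi(x)$ be the probability that $X_t<0$ for some $t\ge0$. We use this definition for all real $x$, so $\psi(x)=1$ for $x<0$, and $\psi$ is non-increasing on $\R$. The classical renewal equation (Schmidli \cite[Section 5.3]{S2017}, or Feller \cite[Section XI.7]{F1971}) states that
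\begin{equation}\label{eq:renewal}
c\,\psi(x)=\lambda\int_0^x\psi(x-y)S(y)\,dy+\lambda\int_x^\infty S(y)\,dy,\qquad x\ge0 .
\end{equation}
Its right side equals $\lambda\int_0^\infty\psi(x-y)S(y)\,dy$. This is the convolution of a bounded function with an integrable one, so $\psi$ is continuous on $[0,\infty)$.

\subsection{Integral lemma}

For $x\ge0$, define
\begin{equation}\label{eq:H}
H(x)=1-\gamma\int_0^x\psi(u)\,du .
\end{equation}
The following lemma writes $\gamma\psi$ and $H-\psi$ as integrals that differ only in their weights.

\begin{lemma}\label{lem:int}
For all $x\ge0$,
\begin{align}
\gamma\,\psi(x)&=\frac1b\int_0^\infty\big(\psi(x-y)-\psi(x)\big)\,S(y)\,dy,\label{eq:S}\\
H(x)-\psi(x)&=\frac1b\int_0^\infty\big(\psi(x-y)-\psi(x)\big)\,\pi(y)\,dy.\label{eq:pi}
\end{align}
\end{lemma}

\begin{proof}
Because $c/\lambda=b\gamma+\int_0^\infty S(y)\,dy$, equation \eqref{eq:S} is a rearrangement of \eqref{eq:renewal}. Next, because $\psi=1$ on $(-\infty,0)$, we have, for $y\ge0$,
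\[
\int_0^x\big(\psi(u-y)-\psi(u)\big)du=\int_{-y}^0\psi(u)\,du-\int_{x-y}^x\psi(u)\,du=\int_0^y\big(1-\psi(x-t)\big)dt .
\]
Integrate \eqref{eq:S} over $[0,x]$. All integrands are non-negative, so Tonelli's theorem gives
\[
1-H(x)=\frac1b\int_0^\infty S(y)\int_0^y\big(1-\psi(x-t)\big)dt\,dy=\frac1b\int_0^\infty\big(1-\psi(x-t)\big)\pi(t)\,dt .
\]
Subtracting this from $1-\psi(x)=\frac1b\int_0^\infty\big(1-\psi(x)\big)\pi(t)\,dt$ yields \eqref{eq:pi}.
\end{proof}

\begin{remark}\label{rem:J}
If $J$ is a random variable with density $\pi/b$, then \eqref{eq:pi} reads $H(x)=\E\,\psi(x-J)$. In other words, adding an independent copy of $J$ to the maximal aggregate loss produces its equilibrium distribution. This property of geometric sums is known; see \cite{B1990}, and the proofs of Theorem 3.1 in \cite{PR2011} and Theorem 3.1 in \cite{GW2020}. \qed
\end{remark}

\section{Scaled model and its diffusion limit}\label{sec:scale}

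For $n>0$, the scaled model of \cite{CY2020} has Poisson rate $n\lambda$, claim size $Y/\sqrt n$, and premium rate $(\sqrt n+\theta)\lambda\E Y$. Thus, it is the model of Section \ref{sec:model} with risk loading $\theta/\sqrt n$. We write $\psi_n$, $H_n$, $S_n$, and $\pi_n$ for the corresponding functions. Dividing both $\theta$ and $Y$ by $\sqrt n$ leaves $\gamma$ in \eqref{eq:gamma} unchanged, so Lemma \ref{lem:int} holds in every scaled model with the same $\gamma$. The diffusion approximation is
\[
\psi_D(x)=e^{-\gamma x},\qquad x\ge0,
\]
the probability of ruin for a Brownian motion with drift $\theta\lambda\E Y$ and variance $\lambda\E(Y^2)$ per unit time.

Define
\[
\kappa=\sup_{d\ge0}\,\E(Y-d\mid Y>d).
\]
Here and in \eqref{eq:CY} below, the supremum is over those $d$ for which $S(d)>0$. If $\kappa<\infty$, then $\pi(d)\le\kappa S(d)$ for all $d\ge0$; both sides vanish when $S(d)=0$. Dividing the claims by $\sqrt n$ divides $\kappa$ by $\sqrt n$, so
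\begin{equation}\label{eq:weights}
\pi_n(y)\le\frac{\kappa}{\sqrt n}\,S_n(y),\qquad y\ge0 .
\end{equation}

\section{Asymptotic analysis}\label{sec:asymp}

We show that $\psi_n$ and $\psi_D$ both lie in a band of width $\gamma\kappa/\sqrt n$ below $H_n$. The first proposition places $\psi_n$ in that band.

\begin{proposition}\label{prop:psi}
If $\kappa<\infty$, then, for all $n>0$ and $x\ge0$,
\begin{equation}\label{eq:band}
0\le H_n(x)-\psi_n(x)\le\frac{\gamma\kappa}{\sqrt n}\,\psi_n(x).
\end{equation}
\end{proposition}

\begin{proof}
In the scaled model, \eqref{eq:S} and \eqref{eq:pi} integrate the same function $\psi_n(x-y)-\psi_n(x)\ge0$ against $S_n$ and $\pi_n$, respectively. Apply \eqref{eq:weights}.
\end{proof}

The second proposition shows that any such band containing $\psi_n$ also contains $\psi_D$. It is a form of the known principle that a distribution close to its equilibrium distribution is close to exponential \cite{B1990,PR2011}.

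\begin{proposition}\label{prop:psiD}
If $0\le H_n-\psi_n\le\eta$ on $[0,\infty)$ for a constant $\eta$, then $|\psi_n-\psi_D|\le\eta$ on $[0,\infty)$.
\end{proposition}

\begin{proof}
By \eqref{eq:H}, $H_n(0)=1$ and $\big(e^{\gamma x}H_n(x)\big)'=\gamma e^{\gamma x}\big(H_n(x)-\psi_n(x)\big)$. Hence,
\[
H_n(x)-e^{-\gamma x}=\int_0^x\gamma e^{-\gamma(x-u)}\big(H_n(u)-\psi_n(u)\big)du\in[0,\eta].
\]
Thus, $\psi_n(x)$ and $\psi_D(x)$ both belong to the interval $[H_n(x)-\eta,\,H_n(x)]$.
\end{proof}

Together, the propositions give Theorem 4.1 of Cohen and Young \cite{CY2020}, with an explicit constant and with no lower limit on $n$. Condition \eqref{eq:CY} is their hypothesis (4.2).

\begin{thm}\label{thm:main}
Suppose that, for some $m>0$,
\begin{equation}\label{eq:CY}
\sup_{d\ge0}\,\E\Big((Y-d)^2\,e^{\frac{\gamma}{\sqrt m}(Y-d)}\,\Big|\,Y>d\Big)<\infty .
\end{equation}
Then $\kappa<\infty$ and, for all $n>0$ and $x\ge0$,
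\[
\big|\psi_n(x)-\psi_D(x)\big|\le\frac{\gamma\kappa}{\sqrt n}\,.
\]
\end{thm}

\begin{proof}
The exponential in \eqref{eq:CY} is at least $1$, so, by Jensen's inequality, the supremum there is at least $\kappa^2$. Because $\psi_n\le1$, Proposition \ref{prop:psi} allows us to take $\eta=\gamma\kappa/\sqrt n$ in Proposition \ref{prop:psiD}.
\end{proof}

This completes the proof of the main theorem. The rest of the section records by-products of the argument.

\begin{remark}\label{rem:sharp}
Suppose $\kappa<\infty$, and set $\varepsilon=\gamma\kappa/\sqrt n$. Inequality \eqref{eq:band} gives $(1+\varepsilon)(H_n-\psi_n)\le\varepsilon H_n\le\varepsilon$, so we may even take $\eta=\varepsilon/(1+\varepsilon)$. On the other hand, \eqref{eq:renewal} gives $\psi_n(0)=1/(1+\theta/\sqrt n)$. Therefore,
\[
\frac{\theta}{\sqrt n+\theta}\le\sup_{x\ge0}\big|\psi_n(x)-\psi_D(x)\big|\le\frac{\gamma\kappa}{\sqrt n+\gamma\kappa}\,,
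\]
and the order $n^{-1/2}$ is exact for every claim distribution covered by Theorem \ref{thm:main}. If $Y$ is exponential with mean $1/\beta$, then $\kappa=1/\beta$ and $\gamma=\theta\beta$, so the two bounds coincide for every $n$. \qed
\end{remark}

\begin{remark}
With the same $\varepsilon$, inequality \eqref{eq:band} and $H_n'=-\gamma\psi_n$ give $-\gamma H_n\le H_n'\le-\gamma H_n/(1+\varepsilon)$. Hence, $e^{-\gamma x}\le H_n(x)\le e^{-\gamma x/(1+\varepsilon)}$, and a second use of \eqref{eq:band} yields
\[
\frac{e^{-\gamma x}}{1+\varepsilon}\le\psi_n(x)\le e^{-\gamma x/(1+\varepsilon)} .
\]
In particular, $(1-\delta/\sqrt n)\,e^{-\gamma x}\le\psi_n(x)\le e^{-(\gamma-\alpha/\sqrt n)x}$ for all $n>0$, with $\delta=\gamma\kappa$ and $\alpha=\gamma^2\kappa$. These bounds have the form of Propositions 4.1 and 4.2 in \cite{CY2020}. For large $n$, the latter proposition allows any $\alpha>\gamma^2\E(Y^3)/\big(3\E(Y^2)\big)$, which can be smaller than our value. \qed
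\end{remark}

The condition $\kappa<\infty$ entered only through Proposition \ref{prop:psi}. In the next theorem, we replace that proposition by the symmetrization that Carlsson and Nerman \cite{CN1986} used to prove Lorden's inequality. The result is essentially due to Brown \cite{B1990}, whose bound for $n\ge\theta^2$ has $\sqrt n+\theta$ in place of $\sqrt n$.

\begin{thm}\label{thm:third}
If $\E(Y^3)<\infty$, then, for all $n>0$ and $x\ge0$,
\[
\big|\psi_n(x)-\psi_D(x)\big|\le\frac{2\gamma\,\E(Y^3)}{3\,\E(Y^2)}\cdot\frac1{\sqrt n}\,.
\]
\end{thm}

\begin{proof}
Scaling fixes $\gamma$ and divides $\E(Y^3)/\E(Y^2)$ by $\sqrt n$, so it suffices to treat $n=1$. For all real $s$ and $t$,
\begin{equation}\label{eq:NWU}
\psi(s+t)\ge\psi(s)\psi(t)\ge\psi(s)+\psi(t)-1 .
\end{equation}
If $s$ or $t$ is negative, the first inequality follows from monotonicity. Otherwise, a surplus that starts at $s+t$ falls below $t$ with probability $\psi(s)$, and, by the strong Markov property, ruin then has conditional probability at least $\psi(t)$. The second inequality is $(1-\psi(s))(1-\psi(t))\ge0$.

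Let $J$ and $J'$ be independent with density $\pi/b$; their mean is $\E(Y^3)/\big(3\E(Y^2)\big)$. Set $s=x+J'-J$ and $t=J-J'$ in \eqref{eq:NWU}, and take expectations. By Remark \ref{rem:J}, and because $H(0)=1$ and $H'\ge-\gamma$,
\[
\psi(x)\ge\E H(x+J')+\E H(J)-1\ge H(x)-2\gamma\,\E J .
\]
Also, $H\ge\psi$ by \eqref{eq:pi}. Apply Proposition \ref{prop:psiD} with $\eta=2\gamma\,\E J$.
\end{proof}

\section{Summary and future research}\label{sec:sum}

We derived Cohen and Young's uniform $\mO(n^{-1/2})$ bound from the renewal equation by an integration (Lemma \ref{lem:int}), a comparison of two weights (Proposition \ref{prop:psi}), and an integrating factor (Proposition \ref{prop:psiD}). The argument applies to every $n>0$, and its refinement in Remark \ref{rem:sharp} gives the exact uniform error for exponential claims.

Our proof depends on the linearity and the convolution form of \eqref{eq:renewal}. Cohen and Young chose their comparison method with controlled surplus processes in mind, and Liang, Liang, and Young \cite{LLY2020} applied it to optimal reinsurance. We do not know whether the present argument extends to such problems.

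\end{document}
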